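\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate,algorithm}
\usepackage[textwidth=14.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Nonnegative Low Rank Matrix Approximation under Large Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the computation of the nonnegative rank $r$ matrix nearest to a
nonnegative matrix $A$. Song and Ng showed that alternating projections give a nearly
optimal answer when $A$ lies in a small enough ball around a nontangential nonnegative
rank $r$ matrix $P$. We prove that the same two projections, with a correction of Dykstra
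type, converge linearly to the exact global optimum, and that $A$ may be far from $P$.
There are two results. (i) It is enough that $A-P$ satisfies one bound in the spectral
norm and one relative bound on each row. The bounds are explicit, they do not contain the
matrix dimensions, and neither can be dropped. (ii) If $A$ has independent entries and a
well conditioned mean $P$ of rank $r$, then the same conclusion holds with high
probability under regularity conditions on $P$. For latent position models, a logarithmic
number of nonzero entries per row and column suffices, although the noise is then much
larger than the signal. Both results come from a Perron--Frobenius bound on the Lagrange
multiplier, which shows that there is no duality gap.
\end{abstract}

\noindent
Keywords: Nonnegative matrix, low-rank approximation, projections, duality gap, random matrices

\vspace{2mm}
\noindent
AMS subject classifications. 15B48, 65F55, 90C26, 60B20.

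\section{Introduction}

Pixel intensities, word counts and the links of a network are all recorded in nonnegative
matrices. Such a matrix is often a noisy observation of a matrix of small rank, and for
counts and links the noise can exceed the signal. The truncated singular value
decomposition (SVD) reduces the rank but may create negative entries. Nonnegative matrix
factorization \cite{LS} avoids them by constraining both factors. Nonnegative Low Rank
Matrix (NLRM) approximation constrains only the product: given $A\in\R_+^{m\times n}$, solve
\begin{equation}\label{pmain}
\min_{\rank(X)\le r,\ X\ge0}\ \|A-X\|_F^2 .
\end{equation}
The feasible set is closed, so a solution exists. We write $\pi(A)$ for it when it is
unique. For $r=2$ the problem coincides with rank two nonnegative factorization \cite{CR},
which Vandaele \cite{Van} has recently shown to be strongly NP-hard. Some hypothesis on
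$A$ is therefore to be expected in any efficient exact method.

\subsection{Related Work}

Song and Ng \cite{SN} proposed to alternate between the truncated SVD and the removal of
negative entries. Their main result \cite[Theorem 3]{SN} concerns a nontangential
nonnegative matrix $P$ of rank $r$. It states that for each $\epsilon>0$, and for $A$ in a
small ball around $P$, the iterates converge linearly to a feasible $X_\infty$ with
\begin{equation}\label{sn}
\|X_\infty-\pi(A)\|_F\le\epsilon\,\|A-\pi(A)\|_F .
\end{equation}
The radius depends on $\epsilon$ and is not computed. The proof uses a theorem on pairs of
smooth manifolds \cite{AC}. The nonnegative orthant is a manifold without boundary only
near a matrix with no zero entry, and there the truncated SVD of $A$ is already nonnegative.

Cheaper variants of this iteration are given in \cite{MB,SNJ}. Matrices with zero entries
are covered by the local theory of transversal intersections of Lewis, Luke and Malick
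\cite{LLM}. In that setting Budzinskiy \cite{Bud} showed that the limit is optimal up to a
factor depending on the angle of intersection, and allowed inexact projections. These
guarantees are local, and they do not identify the limit with $\pi(A)$.

The closest work on exact solutions is that of Grussler, Rantzer and Giselsson
\cite{GR,GRG}, who derived the Lagrange dual of \eqref{pmain}. They proved that if a dual
solution $\Lambda$ satisfies $\sigma_r(A+\Lambda)>\sigma_{r+1}(A+\Lambda)$, then there is no
duality gap and $\pi(A)$ is the truncated SVD of $A+\Lambda$ \cite[Proposition 3]{GRG}.
Under the same hypothesis, nonconvex splitting methods converge locally \cite{GG}. That
hypothesis is tested after the dual problem has been solved, and it leaves open for which
data the test succeeds. For equality constraints, see the dual methods of \cite{HTTW} and
the small noise tightness results of \cite{CAPT}.

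\subsection{The Contribution}

We prove that the test succeeds for large and explicit classes of data. On these classes,
an iteration with one truncated SVD per step converges linearly to $\pi(A)$. Thus
\eqref{sn} holds with $\epsilon=0$ for the corrected iteration, also when $P$ has zero
entries. The main point is the size of the noise $A-P$ that is allowed.
\begin{itemize}
\item
For arbitrary noise, Theorem \ref{thm:main} gives a neighborhood of $P$ defined by two
inequalities in which $m$ and $n$ do not appear. For block matrices it allows every entry
to change by a fixed amount, however large the blocks are.
\item
For independent noise, Theorem \ref{thm:random} allows $\|A-P\|_F/\|P\|_F$ to be as large
as a multiple of $\sqrt{n/\log n}$ in the square case. It applies to bipartite stochastic
block models and random dot product graphs of logarithmic degree. In the dense case it
applies to every bounded, well conditioned $P$ without small rows or columns.
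\end{itemize}
To our knowledge, no exact guarantee for \eqref{pmain} was known in either regime. The new
ingredient is Theorem \ref{thm:mult}, which uses the nonnegativity of the data to bound the
spectral norm of the multiplier. Several other ideas are borrowed. The optimality
certificate is that of \cite{GR,GRG}, the iteration is a damped form of Dykstra's method
\cite{Dyk}, and the passage from an error bound to a linear rate follows Luo and Tseng
\cite{LT}. The proof of Theorem \ref{thm:random} adapts the leave-one-out method
\cite{AFWZ,CCFMY,ZB} and the hole-filling argument of elliptic regularity \cite{Wid}.

Section 2 contains the algorithm and the theorems. Section 3 works out three examples, and
Section 4 lists some open questions. The proofs are collected in the Supplementary Information.

\section{The Optimization with Multipliers}

Inequalities between matrices or vectors are entrywise. We write $\|\cdot\|$ for the
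Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\ip{X}{Y}$ for the trace inner
product. The rows of $A,P,X,\dots$ are regarded as column vectors $a_i,p_i,x_i,\dots$. The
orthogonal projector onto the row space of $X$ is $Q_X$. As in \cite{SN}, $\M_r$ is the
manifold of $m\times n$ matrices of rank $r\ge1$, $\M_n$ is the set of nonnegative matrices,
and $\M_{rn}=\M_r\cap\M_n$.

\subsection{The Algorithm}

Let $\pi_1(Z)$ be the SVD of $Z$ truncated to $r$ terms, with any fixed rule for ties. Let
$\pi_2(Z)$ be the matrix with entries $\max\{Z_{ij},0\}$. For $\Lambda\ge0$, the minimum of
$\frac12\|A-Y\|_F^2-\ip{\Lambda}{Y}$ over $\rank(Y)\le r$ is $\frac12\|A\|_F^2-f(\Lambda)$, where
\begin{equation}\label{dual}
f(\Lambda)=\max_{\rank(Y)\le r}\Big\{\ip{A+\Lambda}{Y}-\tfrac12\|Y\|_F^2\Big\}
=\tfrac12\|\pi_1(A+\Lambda)\|_F^2 .
\end{equation}
The function $f$ is convex, and $\pi_1(A+\Lambda)$ is a subgradient at $\Lambda$. We say that
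there is \emph{no duality gap} if the value of \eqref{pmain} equals
$\|A\|_F^2-2\min_{\Lambda\ge0}f(\Lambda)$. Algorithm \ref{alg} is the projected subgradient
method for $f$ with step $1/2$. With step $1$ it would be Dykstra's method. As in \cite{SN},
each step evaluates $\pi_1$ and $\pi_2$ once.

\begin{algorithm}[h]
\caption{Corrected Alternating Projections}\label{alg}
\textbf{Input:} a matrix $A\in\R_+^{m\times n}$ and a rank $r$.\\
1: Set $\Lambda_0=0$;\\
2: \textbf{for} $k=0,1,2,\dots$\\
3: \quad $Y_k=\pi_1(A+\Lambda_k)$;\\
4: \quad $\Lambda_{k+1}=\pi_2(\Lambda_k-\frac12Y_k)$;\\
5: \textbf{end}\\
\textbf{Output:} the last iterate $Y_k$.
\end{algorithm}

We call $\Lambda$ a \emph{multiplier} of $X\in\M_{rn}$ if
\begin{equation}\label{kkt}
\Lambda\ge0,\qquad \ip{\Lambda}{X}=0,\qquad (A+\Lambda-X)X^T=0,\qquad X^T(A+\Lambda-X)=0 .
\end{equation}
These are the first order conditions for \eqref{pmain}. They imply global optimality when
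$\|A+\Lambda-X\|_2<\sigma_r(X)$. The difficulty is that $\Lambda$ need not be unique, and its
Frobenius norm is too crude a bound when many constraints are active. The first theorem
bounds the spectral norm directly.

\begin{theorem}\label{thm:mult}
Let $A\ge0$, and let $X\in\M_{rn}$ have no zero row. Every multiplier $\Lambda$ of $X$ satisfies
\[
\|\Lambda\|_2^2\le\sqrt r\,\sigma_1(X)^2\,\max_i\frac{\|Q_X(a_i-x_i)\|}{\|x_i\|}.
\]
\end{theorem}

\subsection{The Convergence}

From now on $P\in\M_{rn}$ has no zero row, and $E=A-P$. Put
\[
\sigma=\sigma_r(P),\qquad \kappa=\frac{\sigma_1(P)}{\sigma},\qquad
\rho=\min_i\|p_i\|,\qquad \tau=\frac1{100\sqrt r\,\kappa^2},
\]
and
\begin{equation}\label{mu}
\mu=\min_i\ \max\Big\{\frac{\|p_i\|}{\|w\|}\ :\ w\in\R_+^m,\ \|P^Tw-p_i\|\le\tau\|p_i\|\Big\}.
\end{equation}
The number $\mu$ is large when each row is close to a nonnegative combination of many rows.
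If, for every $i$, at least $s$ rows of $P$ lie within $\tau\|p_i\|$ of $p_i$, then averaging
these rows gives
\begin{equation}\label{mus}
\mu\ge\rho\sqrt s .
\end{equation}
In particular, $\mu\ge\rho$ always holds.

\begin{theorem}\label{thm:main}
Let $P\in\M_{rn}$ have no zero row, and let $A\ge0$ satisfy
\begin{align}
\|A-P\|_2&\le\frac{\tau\mu}{3\sqrt r},\tag{H1}\label{H1}\\
\|a_i-p_i\|&\le\tau\|p_i\|\qquad(i=1,\dots,m).\tag{H2}\label{H2}
\end{align}
Then the following statements hold.
\begin{enumerate}[(1)]
\item
Problem \eqref{pmain} has no duality gap and has a unique solution $\pi(A)$. This solution
lies in $\M_{rn}$, and every feasible $Y$ satisfies
\[
\|A-Y\|_F^2\ge\|A-\pi(A)\|_F^2+\tfrac34\|Y-\pi(A)\|_F^2 .
\]
\item
The iterates of Algorithm \ref{alg} converge to $\pi(A)$, and
\[
\sum_{k\ge0}\|Y_k-\pi(A)\|_F^2\le\frac{9\,\sigma_1(P)^2}{\rho^2}\,\|A-\pi(A)\|_F^2 .
\]
\item
We have $\|Y_k-\pi(A)\|_F\le{\rm const}\cdot c^k\,\|A-\pi(A)\|_F$ for all $k$, where
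${\rm const}$ and $c<1$ may depend on $A$.
\item
For $0<\epsilon<1/2$, the ellipsoid method applied to $f$ finds a matrix $\Lambda$ with
$\|\pi_1(A+\Lambda)-\pi(A)\|_F\le\epsilon\|A\|_2$ in $O(m^2n^2\log(mn/\epsilon))$ iterations.
The implied constant is absolute.
\end{enumerate}
\end{theorem}

Both hypotheses hold in the ball
\begin{equation}\label{ball}
\|A-P\|_F\le\frac{\rho}{300\,r\kappa^2},
\end{equation}
but the region they define can be much larger. After transposition, the theorem also applies
when $P$ has no zero column. A nonzero $\Lambda\ge0$ with $\Lambda P^T=0$ and $P^T\Lambda=0$
exists exactly when $P$ has both a zero row and a zero column. Hence the theorem covers
every point at which $\M_r$ and $\M_n$ meet transversally.

The rate in \cite{SN} is uniform near $P$. An angle condition gives the same here.

\begin{proposition}\label{prop:rate}
Let $\mathcal P_T$ be the orthogonal projector onto the tangent space of $\M_r$ at $P$, and let
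$\mathcal Z$ be the space of matrices that vanish wherever $P$ is positive. Suppose that
$\|\mathcal P_TM\|_F\ge\theta\|M\|_F$ on $\mathcal Z$, with $0<\theta\le1$. For each
$c\in(1-\theta^2/2,1)$ there is $\xi>0$ such that statement (3) holds, with this $c$ and
${\rm const}=3\sigma_1(P)/\rho$, for all $A\ge0$ with $\|A-P\|_F\le\xi$.
\end{proposition}

Hypothesis \eqref{H2} is too strong for typical binary data, where the noise in a row is at
least comparable to its mean. For independent noise it is not needed.

\begin{theorem}\label{thm:random}
For every $r$ and every $K\ge1$ there are $C,\gamma>0$ with the following property. Let $A$
have independent entries with values in $[0,1]$, and put $N=m+n$. Suppose that
$P=\mathbb EA$ has rank $r$ and that, for some $q\in(0,1]$,
\begin{equation}\label{model}
\max_{i,j}P_{ij}\le q,\qquad \rho\ge\frac{q\sqrt n}{K},\qquad \sigma\ge\frac{q\sqrt{mn}}{K}.
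\end{equation}
Assume one of the following:
\begin{enumerate}[(a)]
\item $q\min\{m,n\}\ge C\log N$ and $\mu^2\ge CqN$;
\item $n\ge C$, $1/K\le m/n\le K$, $q\ge n^{-\gamma}$, and every column of $P$ has norm at
least $q\sqrt m/K$.
\end{enumerate}
Then statements (1)--(4) of Theorem \ref{thm:main} hold with probability at least $1-1/N$.
\end{theorem}

The matrix $\pi(A)$ in this theorem is the exact minimizer for the observed data $A$, and
not merely a good estimate of $P$. No condition is placed on the positions of the zeros of
$P$, or on the linear independence of the active constraints.

\section{Examples}

The first two examples show how much noise the theorems allow. The third shows that the
hypotheses of Theorem \ref{thm:main} are needed.

\subsection{The First Example}

Fix a nonnegative $m_0\times n_0$ matrix $B$ of rank $r$ whose smallest row norm is $b>0$.
Let $P$ be obtained by replacing each entry of $B$ with a constant $s\times t$ block. Then
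$\kappa$ and $\tau$ do not depend on $s$ and $t$, we have $\rho=b\sqrt t$, and \eqref{mus} gives
$\mu\ge b\sqrt{st}$. Hence \eqref{H1} and \eqref{H2} hold for every $A\ge0$ with
\[
\max_{i,j}|A_{ij}-P_{ij}|\le\frac{\tau b}{3\sqrt{r\,m_0n_0}} .
\]
The right side depends only on $B$. The error $\|A-P\|_F$ may thus be a fixed fraction of
$\|P\|_F$, and it may exceed the radius in \eqref{ball} by a factor $\sqrt s$.

\subsection{The Second Example}

Let $F$ and $G$ be fixed, compactly supported distributions on $\R^r$ with invertible second
moment matrices. Assume that $0\le\ip uv\le1$ for $u$ and $v$ in their supports, and that $0$
is not in the support of $F$. Draw $u_1,\dots,u_m$ from $F$ and $v_1,\dots,v_n$ from $G$, all
independently. Put $P_{ij}=q\ip{u_i}{v_j}$ and, given $P$, let the $A_{ij}$ be independent
Bernoulli variables with means $P_{ij}$. When the supports are finite this is a bipartite
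stochastic block model. Blocks of probability zero are allowed.

The following holds with probability tending to one as $m,n\to\infty$. Both empirical second
moment matrices are at least half of their limits in the semidefinite order, so
\eqref{model} holds with a fixed $K$. Also $\|p_i-p_l\|$ is at most a constant times
$q\sqrt n\,\|u_i-u_l\|$. Cover the support of $F$ by finitely many small balls centered in it.
Each ball has positive measure, so it contains a fixed fraction of the $u_i$. By \eqref{mus},
$\mu^2$ is at least a constant times $q^2mn\ge\frac12\,q\min\{m,n\}\cdot qN$.

We now apply Theorem \ref{thm:random}(a), conditionally on $P$. Algorithm \ref{alg} converges
linearly to the unique global optimum, with probability tending to one, under the single condition
\[
q\min\{m,n\}\ge C(F,G)\log(m+n).
\]
Here $\mathbb E(\|A-P\|_F^2\mid P)\ge(1/q-1)\|P\|_F^2$. For $m=n$, the factor $1/q$ may be of
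order $n/\log n$.

\subsection{The Third Example}

Let $r=2$ and
\[
A_t=\begin{pmatrix}13&12&0\\12&13&t\\t&0&0\end{pmatrix}.
\]
We claim that \eqref{pmain} has at least two solutions for $A=A_t$ when $t>0$ is small.

Let $P_t$ be $A_t$ with its last row replaced by $\frac{13t}{313}(13,12,0)$. It is feasible, and
$\|A_t-P_t\|_F^2=144t^2/313<t^2/2$. Transposition followed by the exchange of the indices $1$
and $2$ is an isometry that preserves $A_t$ and the feasible set. A unique solution would be
fixed by it, so it would have the form
\[
X=\begin{pmatrix}a&b&y\\b'&a&x\\x&y&z\end{pmatrix},
\qquad\text{with}\qquad 2axy-bx^2-b'y^2=z(a^2-bb')
\]
because $\det X=0$. Suppose that this happens along a sequence $t\to0$. Since
$\|X-A_t\|_F\le t$, we have $a\to13$, $b,b'\to12$, and $(x,y)/t\to(u,v)\ge0$ along a
subsequence. As $z\ge0$, the limit satisfies
\[
0\le26uv-12u^2-12v^2=2(3v-2u)(3u-2v).
\]
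The two factors have sum $u+v\ge0$, so $3v\ge2u$. Therefore
\[
\liminf\ \|A_t-X\|_F^2/t^2\ge2\big((u-1)^2+v^2\big)\ge8/13>1/2 .
\]
This contradicts the optimality of $X$ and proves the claim.

In each of the following choices of $P$, the number $\kappa$ tends to $25$ as $t\to0$.
\begin{itemize}
\item
For $P=P_t$, the last row is a multiple of the first, so $\mu\ge\sqrt{313}$ and \eqref{H1} holds
for small $t$. Thus \eqref{H2} cannot be dropped. Also $\|A_t-P_t\|_F=\frac{12}{13}\rho$, so the
radius in \eqref{ball} cannot be increased to $\rho$.
\item
If $P$ is $A_t$ with its last column set to zero, then \eqref{H2} holds for small $t$. Thus
\eqref{H1} cannot be dropped.
\item
The matrix $P=A_0$ has a zero row and a zero column, and uniqueness fails in every
neighborhood of it.
\end{itemize}

\section{Concluding Remarks}

We have shown that the NLRM problem has no duality gap for a wide range of noisy low rank
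data, and that corrected alternating projections then find its exact solution. The results
concern Algorithm \ref{alg}; we do not claim that the uncorrected iteration reaches $\pi(A)$.
Three questions remain.
\begin{enumerate}
\item
Case (b) of Theorem \ref{thm:random} has no condition on $\mu$, but its exponent $\gamma$ is
small. How sparse can the data be without such a condition?
\item
We do not know whether the logarithm in case (a) is necessary, or how $\tau$ should depend on
$r$ and $\kappa$.
\item
Statement (4) is uniform in $A$, but the ellipsoid method is expensive. It would be useful to
have a method with cheap steps and a uniform linear rate without the angle condition of
Proposition \ref{prop:rate}.
\end{enumerate}

\section*{Supplementary Information}

We begin with three elementary lemmas and the proof of Theorem \ref{thm:mult}. Proposition
\ref{prop:cert} then reduces statements (1)--(4) to a condition on the rows of one solution.
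The proofs of Theorems \ref{thm:main} and \ref{thm:random} verify that condition.

\begin{lemma}\label{lem:growth}
Let $X\in\M_r$ and $Z=X+W$, where $WX^T=0$, $X^TW=0$ and $\|W\|_2\le\eta\,\sigma_r(X)$ with
$\eta>0$. Every $Y$ of rank at most $r$ satisfies
\[
\|Z-Y\|_F^2\ge\|Z-X\|_F^2+(1-\eta)\|Y-X\|_F^2 .
\]
\end{lemma}

\begin{proof}
By the Eckart--Young theorem, $X$ is a best rank $r$ approximation of $X+W/\eta$. Comparing it
with $Y$ gives $2\ip{W}{Y-X}\le\eta\|Y-X\|_F^2$. Now expand $\|W-(Y-X)\|_F^2$.
\end{proof}

\begin{lemma}\label{lem:proj}
If $X,Y\in\M_r$, then $\|Q_Y-Q_X\|_2\le\|Y-X\|_2/\sigma_r(X)$. Moreover, for every $e\in\R^n$,
\begin{equation}\label{split}
|\ip{e}{y_i-x_i}|\le\|Q_Xe\|\,\|y_i-x_i\|+\|e\|\,\|Q_Y-Q_X\|_2\,\|y_i\| .
\end{equation}
\end{lemma}

\begin{proof}
Orthogonal projectors of equal rank satisfy $\|Q_Y-Q_X\|_2=\|Q_X(I-Q_Y)\|_2$, and
\[
\sigma_r(X)\|Q_X(I-Q_Y)\|_2\le\|X(I-Q_Y)\|_2=\|(X-Y)(I-Q_Y)\|_2 .
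\]
For \eqref{split}, write $y_i-x_i=Q_X(y_i-x_i)+(Q_Y-Q_X)y_i$.
\end{proof}

Let $\mathcal C_X$ be the closed convex cone of nonnegative vectors in the row space of $X$.

\begin{lemma}\label{lem:basic}
Let $X$ be any solution of \eqref{pmain}. Then $x_i$ is the projection of $a_i$ onto
$\mathcal C_X$, the analogous statement holds for columns, and $\|X-P\|_F\le3\sqrt r\,\|E\|_2$.
If \eqref{H1} holds, then
\[
3\sqrt r\,\|E\|_2\le\sigma/99\qquad\text{and}\qquad
\dist(p_i,\mathcal C_X)\le2\tau\|p_i\|\quad\text{for all }i .
\]
\end{lemma}

\begin{proof}
Replacing a row of $X$ by a vector of $\mathcal C_X$ preserves feasibility. This proves the
first claim, and columns are treated in the same way. Since $P$ is feasible and
$\rank(X-P)\le2r$,
\[
\|X-P\|_F^2\le2\ip{E}{X-P}\le2\sqrt{2r}\,\|E\|_2\|X-P\|_F .
\]
Every $w$ in \eqref{mu} satisfies $\sigma_1(P)\|w\|\ge(1-\tau)\|p_i\|$. Hence
$\tau\mu\le\tau\kappa\sigma/(1-\tau)\le\sigma/99$, and \eqref{H1} gives
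$\|X-P\|_F\le3\sqrt r\,\|E\|_2\le\tau\mu\le\sigma/99$. Finally, let $w$ attain the maximum in
\eqref{mu} for the index $i$. Then $\|w\|\le\|p_i\|/\mu$ and $X^Tw\in\mathcal C_X$, and
\[
\|X^Tw-p_i\|\le\|X-P\|_2\|w\|+\tau\|p_i\|\le2\tau\|p_i\| .\qedhere
\]
\end{proof}

\noindent
{\bf Proof of Theorem \ref{thm:mult}}:
We first find a unit vector $g\ge0$ with $\ip{x_i}{g}\ge\|x_i\|/\sqrt r$ for all $i$. Put
$\hat x_i=x_i/\|x_i\|$, and let $y=\sum_i\alpha_i\hat x_i$ be the point of least norm in the
convex hull of these vectors. It is nonnegative and nonzero. We have
$\ip{\hat x_i}{y}\ge\|y\|^2$ for all $i$, with equality when $\alpha_i>0$. The vectors with
equality lie in an affine subspace of dimension $r-1$. By Carath\'eodory's theorem, we may
assume that at most $r$ of the $\alpha_i$ are nonzero. Since $\ip{\hat x_i}{\hat x_l}\ge0$, we get
$\|y\|^2\ge\sum_i\alpha_i^2\ge1/r$. Take $g=y/\|y\|$.

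Let $z=Xg$, so that $z_i\ge\|x_i\|/\sqrt r>0$. By \eqref{kkt}, and because $A^TX\ge0$,
\[
\Lambda^TX=X^TX-A^TX\le X^TX,\qquad \Lambda X^T=(X-A)X^T .
\]
As $\Lambda$ and $g$ are nonnegative, it follows that
\[
\Lambda\Lambda^Tz\le\Lambda X^TXg=(X-A)X^TXg .
\]
The vector $X^TXg$ lies in the row space of $X$ and has norm at most $\sigma_1(X)^2$. If $\delta$
is the maximum in the statement, then
\[
(\Lambda\Lambda^Tz)_i\le\delta\,\|x_i\|\,\sigma_1(X)^2\le\sqrt r\,\delta\,\sigma_1(X)^2\,z_i .
\]
A nonnegative matrix $M$ with $Mz\le\lambda z$ for a positive vector $z$ has spectral radius at
most $\lambda$. Apply this to $M=\Lambda\Lambda^T$. $\quad\Box$

\begin{proposition}\label{prop:cert}
Let $A\ge0$, and let $X$ be a solution of \eqref{pmain}. Suppose that
$3\sqrt r\,\|E\|_2\le\sigma/99$ and
\begin{equation}\label{rows}
\|Q_Xe_i\|+\dist(p_i,\mathcal C_X)\le3\tau\|p_i\|\qquad(i=1,\dots,m),
\end{equation}
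where $e_i=a_i-p_i$. Then $\|x_i-p_i\|\le3\tau\|p_i\|$ for all $i$, and statements (1)--(4) of
Theorem \ref{thm:main} hold with $\pi(A)=X$.
\end{proposition}

\begin{proof}
(i) (The multipliers) Lemma \ref{lem:basic} gives $\|X-P\|_F\le\sigma/99$. So $X\in\M_{rn}$,
$\sigma_r(X)\ge\frac{98}{99}\sigma$ and $\sigma_1(X)\le\frac{100}{99}\kappa\sigma$. Let $\bar p_i$ be
the projection of $p_i$ onto $\mathcal C_X$. This projection is nonexpansive, and it is unchanged
if $Q_X$ is applied first. Hence $\|x_i-\bar p_i\|\le\|Q_Xe_i\|$ and
$\|Q_X(a_i-x_i)\|\le\|Q_X(a_i-\bar p_i)\|$. By \eqref{rows},
\[
\|x_i-p_i\|\le3\tau\|p_i\|,\qquad \|Q_X(a_i-x_i)\|\le3\tau\|p_i\|,\qquad \|x_i\|\ge0.97\|p_i\| .
\]
Let $\mathbf 1\in\R^n$ be the vector of ones. The matrix $X\mathbf 1\mathbf 1^T$ is tangent to
$\M_r$ at $X$, and all its entries are positive. So the Mangasarian--Fromovitz condition holds
in a chart of $\M_r$ at $X$. The normal space at $X$ is $\{W:WX^T=0,\ X^TW=0\}$. By the
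Karush--Kuhn--Tucker theorem, the polyhedron $\mathcal L$ of multipliers of $X$ is nonempty.

Let $\Lambda\in\mathcal L$ be arbitrary. Theorem \ref{thm:mult} gives
$\|\Lambda\|_2^2\le(\frac{100}{99})^2\frac{3}{97}\sigma^2\le(0.18\,\sigma)^2$. Therefore
\[
\|A+\Lambda-X\|_2\le\|E\|_2+\|P-X\|_2+\|\Lambda\|_2\le0.2\,\sigma\le\tfrac14\sigma_r(X).
\]
By Lemma \ref{lem:growth}, every $Y$ of rank at most $r$ satisfies
\begin{equation}\label{key}
\|A+\Lambda-Y\|_F^2-\|A+\Lambda-X\|_F^2\ge\tfrac34\|Y-X\|_F^2 .
\end{equation}
The left side equals $\|A-Y\|_F^2-\|A-X\|_F^2-2\ip{\Lambda}{Y}$, and $\ip{\Lambda}{Y}\ge0$ for
feasible $Y$. This proves uniqueness and the inequality in statement (1). Also, \eqref{key} shows
that $\pi_1(A+\Lambda)=X$. Hence $f(\Lambda)=\ip AX-\frac12\|X\|_F^2$, which is a lower bound for
$f$ on $\M_n$ by \eqref{dual}. So there is no duality gap.

\smallskip\noindent
(ii) (Convergence) We have $\|A+\Lambda_k-Y_k\|_F^2-\|A+\Lambda_k-X\|_F^2\le0$. Subtracting this
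from \eqref{key} with $Y=Y_k$ gives
\[
\ip{\Lambda_k-\Lambda}{Y_k-X}\ge\tfrac38\|Y_k-X\|_F^2 .
\]
Since $\Lambda=\pi_2(\Lambda-\frac12X)$ and $\pi_2$ is nonexpansive,
\begin{equation}\label{fejer}
\|\Lambda_{k+1}-\Lambda\|_F^2\le\|\Lambda_k-\Lambda-\tfrac12(Y_k-X)\|_F^2
\le\|\Lambda_k-\Lambda\|_F^2-\tfrac18\|Y_k-X\|_F^2 .
\end{equation}
Thus $\sum_k\|Y_k-X\|_F^2\le8\|\Lambda\|_F^2$. The rows of $X$ have nonnegative inner products, so
\[
\|X^T\Lambda\|_F^2=\sum_j\Big\|\sum_i\Lambda_{ij}x_i\Big\|^2\ge(0.97\rho)^2\|\Lambda\|_F^2 .
\]
Together with $X^T\Lambda=X^T(X-A)$, this yields
\begin{equation}\label{frob}
8\|\Lambda\|_F^2\le9\,\sigma_1(P)^2\rho^{-2}\,\|A-X\|_F^2 ,
\end{equation}
and statement (2) follows.

\smallskip\noindent
(iii) (The linear rate) If $X_{ij}>0$, then $(Y_k)_{ij}\ge X_{ij}/2$ for large $k$. From then on,
$(\Lambda_{k+1})_{ij}\le\max\{(\Lambda_k)_{ij}-X_{ij}/4,\,0\}$. So $\Lambda_k$ satisfies the first
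two conditions of \eqref{kkt} for all large $k$. The matrices $R_k=A+\Lambda_k-Y_k$ are bounded by
\eqref{fejer}, and $R_kY_k^T=0$, $Y_k^TR_k=0$. Hence
\[
(A+\Lambda_k-X)X^T=R_k(X-Y_k)^T+(Y_k-X)X^T=O(\|Y_k-X\|_F),
\]
and the same bound holds for $X^T(A+\Lambda_k-X)$.

Hoffman's theorem \cite{Hof} states that the distance to a nonempty polyhedron is at most a
constant times the violation of its defining linear constraints. So there is $H\ge1$ such that
$d_k=\dist(\Lambda_k,\mathcal L)\le H\|Y_k-X\|_F$ for large $k$. Apply \eqref{fejer} with the point
of $\mathcal L$ nearest to $\Lambda_k$. For large $k$ we obtain
\[
d_{k+1}^2\le\Big(1-\frac1{8H^2}\Big)d_k^2,\qquad \|Y_k-X\|_F^2\le8d_k^2 .
\]
This proves statement (3) if $A\ne X$. If $A=X$, it follows from statement (2).

\smallskip\noindent
(iv) (The ellipsoid method) The convex body
$\mathcal D=\{\Lambda\ge0:\|\Lambda\|_2\le\sigma_r(A)/4\}$ contains $\mathcal L$. Let
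$\Lambda\in\mathcal D$, $Z=A+\Lambda$ and $Y=\pi_1(Z)$. Weyl's inequality gives
$\sigma_{r+1}(Z)\le0.26\,\sigma$ and $\sigma_r(Z)\ge0.74\,\sigma$. By Lemma \ref{lem:growth}, applied
at $Y$ with $\eta=1/2$,
\[
f(\Lambda)\ge\ip ZX-\tfrac12\|X\|_F^2+\tfrac14\|Y-X\|_F^2\ge\min_{\mathcal D}f+\tfrac14\|Y-X\|_F^2 .
\]
We use \cite[Theorem 2.4]{Bub}. Suppose that a convex body in $\R^d$ lies in a ball of radius $R$
and contains a ball of radius $R'$, and that $|f|\le B$ on it. Then $k\ge2d^2\log(R/R')$ iterations
of the ellipsoid method minimize $f$ on the body up to an error $2B(R/R')e^{-k/(2d^2)}$.

Here $d=mn$, $B=r\|A\|_2^2$ and $R=\sqrt d\,\sigma_r(A)/4$. The body $\mathcal D$ contains the cube
$[0,R/d]^d$, so we can take $R/R'=2d$. Separation from $\mathcal D$ and evaluation of a subgradient
need one SVD each. Statement (4) follows.
\end{proof}

\noindent
{\bf Proof of Theorem \ref{thm:main}}:
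Let $X$ be a solution. By \eqref{H2}, $\|Q_Xe_i\|\le\tau\|p_i\|$. Lemma \ref{lem:basic} supplies the
remaining hypotheses of Proposition \ref{prop:cert}. $\quad\Box$

\vspace{3mm}
\noindent
{\bf Proof of Proposition \ref{prop:rate}}:
Take $\xi$ below the radius in \eqref{ball}, put $X=\pi(A)$, and let $\Lambda$ be a multiplier of
$X$. By \eqref{fejer} and \eqref{frob}, the matrices $\Lambda$, $\Lambda_k$, $X-P$ and $Y_k-P$ are
$O(\xi)$, uniformly in $k$ and $A$. For small $\xi$, both $X$ and $Y_k$ are thus positive wherever
$P$ is. Hence $\Lambda\in\mathcal Z$, and $\Lambda_k\in\mathcal Z$ by induction. Let
$\mathcal P_{\mathcal Z}$ be the orthogonal projector onto $\mathcal Z$, and put
\[
\Psi(M)=M-\tfrac12\mathcal P_{\mathcal Z}\,\pi_1(A+M)\qquad(M\in\mathcal Z).
\]
Then $\Lambda_{k+1}=\pi_2(\Psi(\Lambda_k))$ and $\Lambda=\pi_2(\Psi(\Lambda))$.

Near $P$, the map $\pi_1$ is the projection onto the smooth manifold $\M_r$. It is therefore
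continuously differentiable, with derivative $\mathcal P_T$ at $P$. On $\mathcal Z$, the self-adjoint
operator $I-\frac12\mathcal P_{\mathcal Z}\mathcal P_T$ has spectrum in $[\frac12,1-\frac12\theta^2]$.
For small $\xi$, the map $\Psi$ is thus $c$-Lipschitz on a ball containing $\Lambda$ and all
$\Lambda_k$. So $\|\Lambda_k-\Lambda\|_F\le c^k\|\Lambda\|_F$. Now \eqref{fejer} gives
$\|Y_k-X\|_F^2\le8c^{2k}\|\Lambda\|_F^2$, and \eqref{frob} completes the proof. $\quad\Box$

\vspace{3mm}
\noindent
{\bf Proof of Theorem \ref{thm:random}}:
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $r$ and
$K$. The constant $C$ is chosen last. By \eqref{model} we have $\kappa\le K$, $\tau\asymp1$ and
$\rho\le\|p_i\|\le q\sqrt n\le K\rho$. The entries of $E$ are independent and centered, with modulus
at most $1$ and variance at most $q$.

We use the following bound \cite[Corollary 3.12 and Remark 3.13]{BvH}. Let $M$ be a symmetric
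$N\times N$ matrix whose entries on and above the diagonal are independent, centered and bounded
by $1$ in modulus, and let $\max_i\sum_j\mathbb EM_{ij}^2\le v$. Then
$\mathbb P(\|M\|_2\ge C_0\sqrt v+t)\le Ne^{-t^2/C_0}$ for all $t\ge0$, where $C_0$ is an absolute
constant. Apply this to the symmetric dilation of $E$, with $v=t^2=qN$. In both cases (a) and (b),
for large $C$,
\begin{equation}\label{spec}
\|E\|_2\le(C_0+1)\sqrt{qN}
\end{equation}
holds except with probability $N^{-3}$.

\vspace{2mm}
\noindent
{\bf Case (a).}
We must bound $\|Q_Xe_i\|$, although $X$ depends on $e_i$. We do so by adding the noise one row at
a time. Write $[k]=\{1,\dots,k\}$. For $S\subseteq[m]$, let $A^S\ge0$ have rows $a_i$ for $i\in S$
and $p_i$ for $i\notin S$. Let $X^S$ be the lexicographically first solution of \eqref{pmain} for
$A^S$, and let $Q^S=Q_{X^S}$. This choice is semialgebraic, hence measurable. If $i\notin S$, then
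$X^S$ is independent of $e_i$.

Call $S$ \emph{flat} if every unit vector in the row space of $X^S$ has entries of modulus at most
$36K^2/\sqrt n$. Call $S$ \emph{good} if $\|Q^Se_i\|\le\tau\rho$ for all $i\in S$.

\smallskip\noindent
(i) (The random events) We claim that each of the following fails with probability at most $N^{-3}$:
\begin{align}
&\textstyle\sum_iA_{ij}\le2qm\quad\text{for all }j;\label{cols}\\
&\|Q^Se_i\|\le\tau\rho/4\quad\text{whenever }1\le i\le k\le m\text{ and }S=[k]\setminus\{i\}
\text{ is flat.}\label{loo}
\end{align}
By Chernoff's bound, \eqref{cols} fails with probability at most $ne^{-qm/3}$. For \eqref{loo}, fix
$i$ and $k$, condition on $A^S$, and suppose that $S$ is flat. Put $t=\tau\rho/(4\sqrt r)\asymp q\sqrt n$.
For each vector $v$ of an orthonormal basis of the row space of $X^S$, Bernstein's inequality gives
\[
\mathbb P\big(|\ip{e_i}{v}|>t\big)\le2\exp\Big(-\frac{t^2}{2q+24K^2t/\sqrt n}\Big)\le2e^{-c_1qn},
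\]
with $c_1\asymp1$. So \eqref{loo} fails with probability at most $2rm^2e^{-c_1qn}$. The claim
follows for large $C$.

Assume from now on that \eqref{spec}, \eqref{cols} and \eqref{loo} hold. This has probability at
least $1-3N^{-3}\ge1-1/N$. For large $C$, hypothesis (a) and \eqref{spec} imply \eqref{H1}, and also
\[
\|E\|_2\le\beta\sigma,\qquad\text{where }\beta=\tau/(8K).
\]
Since $\|A^S-P\|_2\le\|E\|_2$, every $A^S$ satisfies \eqref{H1}. By Lemma \ref{lem:basic},
$\sigma_r(X^S)\ge\sigma/2$. If $S$ is good, Proposition \ref{prop:cert} applies to $A^S$. In that
case statement (1) holds for $A^S$, and the rows of $X^S$ have norm at most $2q\sqrt n$. It remains
to show that $[m]$ is good.

\smallskip\noindent
(ii) (Flatness) \emph{If the rows of $X^S$ have norm at most $3q\sqrt n$, then $S$ is flat.}

Write $X=X^S$, and let $b$ and $y$ be the $j$th columns of $A^S$ and $X$. The entries of $b$ are
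nonnegative, and their sum is at most $3qm$ by \eqref{cols}. So $\|X^Tb\|\le9q^2m\sqrt n$. By Lemma
\ref{lem:basic}, $y$ is the projection of $b$ onto a convex cone in the column space of $X$. Hence
$\|y\|\le\|X^Tb\|/\sigma_r(X)$. The $j$th column of $Q_X$ therefore has norm at most
\[
\frac{\|y\|}{\sigma_r(X)}\le\frac{36\,q^2m\sqrt n}{\sigma^2}\le\frac{36K^2}{\sqrt n}.
\]
This bounds the $j$th entry of every unit vector $v=Q_Xv$.

\smallskip\noindent
(iii) (Changing one row) \emph{Let $S$ be good and $\|Q^Se_i\|\le\tau\rho$. Let $S'$ be obtained
from $S$ by adding or removing $i$. Then $S'$ is flat, and}
\begin{equation}\label{step}
\|(Q^{S'}-Q^S)e_l\|\le\tau\rho/4\qquad\text{for all }l .
\end{equation}

Write $X=X^S$, $X'=X^{S'}$ and $d=\|X'-X\|_F$. Statement (1) for $A^S$ and the optimality of $X'$ give
\[
\|A^S-X'\|_F^2-\|A^S-X\|_F^2\ge\tfrac34d^2,\qquad \|A^{S'}-X'\|_F^2-\|A^{S'}-X\|_F^2\le0 .
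\]
Subtract these inequalities, and use Lemma \ref{lem:proj} with $\|e_i\|\le\beta\sigma$ and
$\|x_i'\|\le2K\rho+d$:
\[
\tfrac34d^2\le2|\ip{e_i}{x_i'-x_i}|\le2\tau\rho\,d+4\beta d\,(2K\rho+d)\le3\tau\rho\,d+\tfrac14d^2 .
\]
Thus $d\le6\tau\rho\le\rho$. The rows of $X'$ have norm at most $3q\sqrt n$, so $S'$ is flat by (ii).
Also $\|Q^{S'}-Q^S\|_2\,\|e_l\|\le(2\rho/\sigma)\beta\sigma\le\tau\rho/4$.

\smallskip\noindent
(iv) (The induction) We prove by induction on $k$ that $\|Q^{[k]}e_i\|\le\tau\rho/2$ for all $i\le k$.
There is nothing to prove for $k=0$. Assume the bound for $k-1$. Then $[k-1]$ is good, so it is flat
by (ii), and \eqref{loo} gives $\|Q^{[k-1]}e_k\|\le\tau\rho/4$. Apply (iii) to add the row $k$. By
\eqref{step}, $\|Q^{[k]}e_l\|\le3\tau\rho/4$ for all $l\le k$, so $[k]$ is good.

Now fix $i\le k$ and apply (iii) to remove the row $i$ from $[k]$. The set $S'=[k]\setminus\{i\}$ is
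flat, so \eqref{loo} and \eqref{step} give
\[
\|Q^{[k]}e_i\|\le\|Q^{S'}e_i\|+\tau\rho/4\le\tau\rho/2 .
\]
This closes the induction. Hence $[m]$ is good, and case (a) is proved.

\vspace{2mm}
\noindent
{\bf Case (b).}
Now \eqref{H1} may fail, and we bound the rows of $X-P$ by comparing $X$ with other feasible matrices.
We will choose $\gamma\le1/8$, and no hidden constant will depend on this choice. We take $n$ large.
All rows and columns of $P$ have norm $\asymp\rho$, and
\[
\rho\asymp q\sqrt n\ge n^{3/8},\qquad \sigma\asymp\rho\sqrt n .
\]
Columns are denoted by upper indices. Let $P=U\Sigma V^T$ be a compact SVD. By Hoeffding's inequality,
except with probability $2rNe^{-2\sqrt n}$, we have $\|V^Te_i\|\le\sqrt r\,n^{1/4}$ and
$\|U^Te^j\|\le\sqrt r\,n^{1/4}$ for all $i$ and $j$. Assume these bounds and \eqref{spec}. This has
probability at least $1-1/N$. In particular, $\|E\|_2\lesssim\sqrt n$ and $3\sqrt r\,\|E\|_2\le\sigma/99$.

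Suppose that $\rank(Y)\le r$ and $\|Y-P\|_F\lesssim\sqrt n$. Then $Y\in\M_r$, and Lemma \ref{lem:proj}
gives $\|Q_Y-Q_P\|_2\lesssim1/\rho$ and
\begin{equation}\label{noise}
\|Q_Ye_i\|\lesssim n^{1/4},\qquad |\ip{e_i}{y_i-p_i}|\lesssim n^{1/4}\|y_i-p_i\|+\sqrt n .
\end{equation}
The same bounds hold for columns.

Let $X$ be a solution and $D=X-P$. Lemma \ref{lem:basic} gives $\|D\|_F\lesssim\sqrt n$. For $s>0$, let
$I$ and $J$ index the rows and the columns of $D$ of norm greater than $s$. Put
\[
\nu(s)=|I|+|J|,\qquad \Phi(s)=\sum_{i\in I}\|d_i\|^2+\sum_{j\in J}\|d^j\|^2 .
\]
Let $\Omega$ be the set of positions $(i,j)$ with $i\in I$ or $j\in J$. A subscript $\Omega$ means that
all other entries are set to zero. We consider $n^{1/4}\le s\le c_0\rho$, where $c_0\asymp1$ is a small
constant with $c_0\le\tau$. For such $s$, we have $\nu s^2\le\Phi(s)\lesssim n$, and so $\nu\lesssim s^2$.

\smallskip\noindent
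(i) (A competitor) \emph{There is a feasible $X'$ that equals $X$ outside $\Omega$ and satisfies
$|X'_{ij}-P_{ij}|\lesssim s/\sqrt n$ for all $i,j$.}

The matrix $M=(U^TXV)^{-1}$ exists, and $\|M-\Sigma^{-1}\|_2\lesssim\sqrt n/\sigma^2$. Since $X$ has rank
$r$, we have $X=XVMU^TX$. Thus
\[
X_{ij}=(V^Tx_i)^TM\,(U^Tx^j),\qquad P_{ij}=(V^Tp_i)^T\Sigma^{-1}(U^Tp^j).
\]
In the first formula, replace $x_i$ by $p_i$ for $i\in I$ and $x^j$ by $p^j$ for $j\in J$, keeping $M$
fixed. The resulting matrix $\tilde X$ has rank at most $r$ and equals $X$ outside $\Omega$. Every vector
used in it is within $s$ of the corresponding $p_i$ or $p^j$. So
\[
\delta:=\max_{i,j}|\tilde X_{ij}-P_{ij}|\lesssim\frac{s\rho}{\sigma}+\frac{\rho^2\sqrt n}{\sigma^2}
\lesssim\frac{s}{\sqrt n}.
\]
Choose $c_0$ so small that $\delta\le q/(2K^2)$. The mean of the entries in row $i$ of $P$ is at least
$\|p_i\|^2/(qn)\ge q/K^2$, and the same bound holds for columns. So all row means and column means of
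$\tilde X$ lie in $[q/(2K^2),2q]$.

To each row in $I$, add $2K^2\delta/q$ times the average of all rows. The row means now lie in
$[q/(2K^2),4q]$. To each column in $J$, add $2K^2\delta/q$ times the average of all columns of the new
matrix. These operations do not increase the rank. They raise each entry in $\Omega$ by an amount between
$\delta$ and $12K^2\delta$, and change no other entry. Since $\tilde X_{ij}\ge-\delta$, the result is the
required $X'$.

\smallskip\noindent
(ii) (The comparison) Put $D'=X'-P$. Then $\|D'_\Omega\|_F^2\lesssim\nu s^2\lesssim n$, so \eqref{noise}
applies to both $X$ and $X'$. Let $F$ be $D$ or $D'$. To compute $\ip{E}{F_\Omega}$, sum over the rows in
$I$ and the columns in $J$, and subtract the sum over $I\times J$. The last sum has modulus at most
$\nu\|F_\Omega\|_F$, because $|E_{ij}|\le1$. By \eqref{noise}, $s\ge n^{1/4}$ and $\nu\lesssim s^2$,
\[
|\ip{E}{F_\Omega}|\lesssim s\sqrt\nu\,\|F_\Omega\|_F+\nu s^2 .
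\]
The optimality of $X$ gives $\|E-D\|_F\le\|E-D'\|_F$, and $D=D'$ outside $\Omega$. Therefore
\[
\|D_\Omega\|_F^2\le\|D'_\Omega\|_F^2+2\ip{E}{D_\Omega}-2\ip{E}{D'_\Omega}
\lesssim s\sqrt\nu\,\|D_\Omega\|_F+\nu s^2 .
\]
It follows that $\|D_\Omega\|_F^2\lesssim\nu s^2$. Since $\Phi(s)\le2\|D_\Omega\|_F^2$, there is
$C_2=C_2(r,K)\ge2$ with
\begin{equation}\label{hole}
\Phi(s)\le C_2\,s^2\nu(s)\qquad(n^{1/4}\le s\le c_0\rho).
\end{equation}

\smallskip\noindent
(iii) (The iteration) Put $L=\sqrt{2C_2}$. Separating the norms in $(s,Ls]$ from those above $Ls$, we get
\[
s^2\nu(s)\le\Phi(s)-\Phi(Ls)+L^{-2}\Phi(Ls).
\]
With \eqref{hole}, this gives $\Phi(Ls)\le\vartheta\,\Phi(s)$, where $\vartheta=(C_2-1)/(C_2-\frac12)<1$.
Let $\alpha=\min\{1,\log(1/\vartheta)/\log L\}$ and $\gamma=\alpha/32$. We iterate from $s=n^{1/4}$. As
$\Phi$ is nonincreasing,
\[
\Phi(c_0\rho)\lesssim n\,(n^{1/4}/\rho)^{\alpha}\lesssim n^{1-\alpha/8},
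\qquad\text{whereas}\qquad (c_0\rho)^2\gtrsim n^{1-\alpha/16}.
\]
For large $n$ we conclude that $\Phi(c_0\rho)<(c_0\rho)^2$. So no row of $D$ has norm greater than
$c_0\rho$, and $\dist(p_i,\mathcal C_X)\le\|d_i\|\le\tau\rho$ for all $i$. By \eqref{noise}, we also have
$\|Q_Xe_i\|\le\tau\rho$ for large $n$. Hence \eqref{rows} holds, and Proposition \ref{prop:cert}
completes the proof. $\quad\Box$

\end{document}
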